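# Speed limits for path following of underactuated mechanical systems via Thurston's metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast the output of an underactuated mechanical system can traverse a closed path while the passive velocities stay bounded. The timing is a function of the output, and the passive coordinates range over a closed manifold $N$. The main result concerns Lagrangian systems forced at the output, with damping equal to $\nu$ times the inertia. If $\pi_1(N)$ is infinite and hyperbolic then, for any inertia, every lap time below $\mathcal L/\nu$ admits exponentially growing solutions. Here $\mathcal L$ is the length, in Thurston's asymmetric metric, of the loop traced by the passive inertia. The threshold is exact when that inertia has negative curvature. As examples, a chain of three rods driven at its tip has no speed limit on nonsingular paths, while a chain of four rods has one on suitable paths. A linearly damped vessel with a suitably placed hand position has none.

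## 1. Introduction

Path following prescribes a curve for the output and leaves the timing to the designer. In an underactuated system the remaining coordinates are shaken once per lap, and their velocities must stay bounded. Yi, Ortega, Manchester and Siguerdidjane [1] give a static immersion and invariance (I&I) controller in which a free function $w$ sets the speed along a Jordan curve. Boundedness of the passive coordinates is a hypothesis of their general result, condition **T2**. They verify it for a vessel, with the hand position output of [2], when $|w|$ is below a small constant $w_0$. Is such a speed limit real, and if so, what is its value?

Two lines of work bear on this question. The first, followed in [1], makes the damping dominate at every instant, and gives only sufficient conditions. The second is the theory of energy growth in time-dependent Hamiltonian systems [3–6]. The closest result is due to Gelfreich and Turaev [3]. Assuming that the frozen system has a uniformly hyperbolic chaotic set, and a mild genericity condition, they construct orbits that gain energy by switching between periodic orbits, and they compute the rate. For time-dependent metrics this growth is exponential. Their hyperbolicity hypothesis is hard to check for a given mechanism.

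The paper makes two contributions.

- **C1** For Lagrangian systems forced at the output, with inertia-proportional damping, we bound the safe lap time from below by a Thurston length. Hyperbolicity of the dynamics is replaced by hyperbolicity of the fundamental group of the passive configuration space. The bound therefore holds for *every* inertia on a surface of genus at least two. In negative curvature it is exact.
- **C2** We give an averaged sufficient condition for boundedness. For one passive angle, under a zero-mean condition, it is explicit and sharp. It removes the restriction $|w|<w_0$ from [1, Proposition 5] when $w$ depends only on the output.

Section 2 states the problem and Section 3 gives the averaged condition. The Thurston length is defined in Section 4, and the main result is proved in Section 5. Examples and concluding remarks occupy Sections 6 and 7. Two lemmas are proved in the appendices.

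**Notations.** $\mathbb S=\mathbb R/2\pi\mathbb Z$, and $\mathbb J$ is the clockwise rotation by $\pi/2$. All data are smooth. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

## 2. Problem Formulation and Classical Approach

### 2.1 The speed limit problem

In local coordinates, the systems of [1] are

$$\dot q=AM^{-1}p,\qquad \dot p=-A^\top\nabla_qH-R(q,p)M^{-1}p+G(q)u,\qquad y=h(q),\tag{1}$$

with $H=\frac12p^\top M^{-1}(q)p+U(q)$ and $A(q)$ invertible. We take $u,y\in\mathbb R^2$. The path is a regular Jordan curve $\mathcal C=\{\Phi=0\}$.

**Assumption 1.** $R$ is affine in $p$. Over an open set $\mathcal Y\supset\mathcal C$ the configuration space is a product, $q=(y,\eta)\in\mathcal Y\times N$, with $N$ a closed connected manifold. On this set $\nabla h^\top AM^{-1}G$ is invertible.

With input-output linearization, the I&I controller yields

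$$\dot y=\big(w(y)\mathbb J-\Phi(y)\mathcal R(y)\big)\nabla\Phi(y)+z,\qquad \dot z=-k_zz,\tag{2}$$

where $\mathcal R>0$, $k_z>0$, and $w\ne0$ on $\mathcal C$. On $\mathcal C\times\{0\}$ this system has a periodic solution $y_*$, the *lap*, of period

$$T=\oint_{\mathcal C}\frac{ds}{|w|\,|\nabla\Phi|}.$$

Eliminating $u$ from (1) leaves the passive dynamics

$$\ddot\eta=\Gamma(y,\eta)[\dot\eta,\dot\eta]+\big(B(y,\eta)[\dot y]-D(y,\eta)\big)\dot\eta+f(y,\eta,\dot y,\ddot y),\tag{3}$$

where square brackets enclose linear arguments.

A *convergent output* is a solution of (2) with $y(t)\in\mathcal Y$ for $t\ge0$ that tends to $\mathcal C\times\{0\}$. We call the lap **safe** if, for every convergent output, all solutions of (3) exist and are bounded on $[0,\infty)$. An unsafe lap violates the boundedness requirement **P1** of [1]. The problem is to decide which laps are safe. We make no claim about the basin of attraction of (2).

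### 2.2 Conventional approach to the problem

**Assumption 2.** For each $y\in\mathcal Y$, the equation $\ddot\eta=\Gamma(y,\eta)[\dot\eta,\dot\eta]$ is the geodesic equation of a Riemannian metric $g_y$ on $N$, depending smoothly on $y$.

Write $\rho=|\dot\eta|_{g_y}$ and $\hat v=\dot\eta/\rho$. Along a convergent output, (3) gives

$$\frac d{dt}\frac{\rho^2}2=Q(y,\dot y;\hat v)\,\rho^2+O(\rho),\tag{4}$$

where $Q$ is quadratic in $\hat v$ and affine in $\dot y$. In particular, solutions exist for all $t\geq 0$. The conventional argument takes $\dot y$ so small that $Q<0$ for every $\hat v$. This is conservative, because a fast solution feels only the average of $Q$ along geodesics.

## 3. An Averaged Energy Balance

### 3.1 A sufficient condition

Let $\varphi^y_\tau$ be the geodesic flow of $g_y$ on its unit tangent bundle, and let $\mathcal M_y$ be its set of invariant probability measures. Define

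$$\Lambda=\int_0^T\max_{\mu\in\mathcal M_{y_*(t)}}\int Q(y_*,\dot y_*;\cdot)\,d\mu\;dt .$$

**Proposition 1.** Under Assumptions 1 and 2, the lap is safe if $\Lambda<0$. In all cases, along a convergent output,
$$\limsup_{t\to\infty}t^{-1}\log(1+\rho)\le\max\{\Lambda/T,0\}.$$

*Proof.* Put $Q_S=\frac1S\int_0^SQ\circ\varphi^y_\tau\,d\tau$, and let $F_S(y,\dot y)$ be its maximum over unit vectors. The functions $F_S$ are continuous and locally bounded uniformly in $S$. Weak limits of orbit averages are invariant measures, so $\limsup_{S\to\infty}F_S\le\max_\mu\int Q\,d\mu$.

Given $\varepsilon>0$, Fatou's lemma provides $S$ with $\int_0^TF_S(y_*,\dot y_*)\,dt<\Lambda+\varepsilon T$. On late intervals of length $T$, a convergent output is uniformly close to a time shift of the lap. Hence
$$\int_s^tF_S(y,\dot y)\,dr\le(\Lambda/T+\varepsilon)(t-s)+C,\qquad 0\le s\le t.$$

Now take the usual averaging corrector
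$$\chi=\frac1\rho\int_0^S\Big(1-\frac\tau S\Big)Q(y,\dot y;\varphi^y_\tau\hat v)\,d\tau .$$
Integration by parts shows that its derivative along the frozen geodesic equation is $Q_S-Q$. Since $\chi$ is homogeneous of degree $-1$ in $\dot\eta$, the other terms of (3) and the variation of $(y,\dot y)$ contribute $O(1/\rho)$. Thus, for $\rho\ge1$,

$$\frac d{dt}(\log\rho+\chi)=Q_S+O(1/\rho).\tag{5}$$

For a sufficiently large $\bar\rho$, on any interval where $\rho\ge\bar\rho$ we obtain
$$\log\rho(t)-\log\rho(s)\le(\Lambda/T+2\varepsilon)(t-s)+C.$$
Both claims follow. ∎

### 3.2 One passive angle

**Proposition 2.** Let Assumption 1 hold with $N=\mathbb S$, and let $\bar\Gamma(y)$ be the mean of $\Gamma(y,\cdot)$.

(i) If $\bar\Gamma\neq0$ at some point of $\mathcal C$, every lap admits solutions with finite escape time.

(ii) Suppose $\bar\Gamma\equiv0$ on $\mathcal Y$. Let $\omega(y,\cdot)$ be the probability density proportional to $\exp(-\int_0^\eta\Gamma)$, and let $\bar B,\bar D$ be the means of $B,D$ for this density. Then

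$$\Lambda=\oint_{\mathcal C}\bar B[dy]-\int_0^T\bar D(y_*)\,dt .\tag{6}$$

The lap is safe if $\Lambda<0$. If $\Lambda>0$, every solution with $y=y_*$ and $|\dot\eta(0)|$ large grows exponentially.

*Proof.* (i) The function $\omega_1=\exp(-\int_0^\eta(\Gamma-\bar\Gamma))$ is periodic in $\eta$, and $v=\omega_1\dot\eta$ satisfies $\dot v=\bar\Gamma v^2/\omega_1+O(1+|v|)$. Start at a point where $\bar\Gamma\ne0$, with $v$ large and of the sign of $\bar\Gamma$. The solution escapes in time $O(1/|v|)$.

(ii) Assumption 2 holds with $g_y=\omega^2d\eta^2$, and $Q=\partial_y\log\omega[\dot y]+B[\dot y]-D$. The circle has length one and $\int\partial_y\omega\,d\eta=0$. Hence $Q_1=\bar B[\dot y]-\bar D$ at every unit vector, which gives (6). The case $\Lambda<0$ is Proposition 1.

If $\Lambda>0$, (5) gives $\log\rho(t)\ge\log\rho(0)+\Lambda t/(2T)-C$ as long as $\rho$ exceeds a large constant. For large $\rho(0)$ it does so forever. ∎

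### 3.3 Remarks

**R1** The first term of (6) is independent of the timing and changes sign with the direction of travel. In case (ii), if $\bar D>0$, at least one direction therefore has no speed limit.

**R2** Up to normalization, $\omega^2$ is the virtual mass used in the theory of virtual holonomic constraints [7].

## 4. Definition of the Thurston Length

We turn to several passive coordinates.

**Assumption 3.** $A=I$, $G=\nabla h$, and $R=\nu M$ for a constant $\nu\ge0$.

The input is then a force applied at the output, and Assumption 2 holds with $g_y$ the restriction of the inertia to $\{y\}\times N$. Write $g_t$ for $g_{y_*(t)}$ and $|\cdot|_t$ for its norm. Along the lap, (3) is the Euler–Lagrange equation of $e^{\nu t}L$, where

$$L(t,\eta,v)=\tfrac12|v|_t^2+a_t(v)-U_t(\eta).\tag{7}$$

The one-form $a_t$ and the function $U_t$ are $T$-periodic. The energy balance gives $Q=-\frac12\dot g_t(\hat v,\hat v)-\nu$, so

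$$\Lambda=\mathcal L^+-\nu T,\qquad \mathcal L^+:=\int_0^T\max_{\mu\in\mathcal M_{y_*(t)}}\int-\tfrac12\dot g_t(\hat v,\hat v)\,d\mu\;dt .\tag{8}$$

Let $d_t$ be the distance of $g_t$ on the universal cover $\tilde N$. Put $d=d_0$ and fix $o\in\tilde N$. Suppose $\pi_1(N)$ is infinite and word-hyperbolic, as it is for surfaces of genus at least two and for negatively curved manifolds. An element $\gamma$ of infinite order then has positive stable length
$$\ell_t(\gamma)=\lim_{k\to\infty}d_t(o,\gamma^ko)/k .$$

A *schedule* consists of times $\tau_0<\dots<\tau_m=\tau_0+T$ and elements $\gamma_1,\dots,\gamma_m$ of infinite order. Its *gain* $\mathcal G$, and the **Thurston length** $\mathcal L$ of the path, are

$$\mathcal G=\sum_{i=1}^m\log\frac{\ell_{\tau_{i-1}}(\gamma_i)}{\ell_{\tau_i}(\gamma_i)},\qquad \mathcal L=\sup_{\text{schedules}}\mathcal G .\tag{9}$$

The quantity $\sup_\gamma\log(\ell_s(\gamma)/\ell_t(\gamma))$ is Thurston's asymmetric distance from $g_t$ to $g_s$. It was introduced for hyperbolic surfaces in [8] and studied in variable curvature in [9]. We use it without normalizing the metrics.

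Both $\mathcal L$ and $\mathcal L^+$ are finite, and they depend on the oriented path but not on the timing. If all ratios $\ell_t(\gamma)/\ell_t(\gamma')$ are constant, every gain telescopes and $\mathcal L=0$. Otherwise some schedule with $m=2$ has positive gain, so $\mathcal L>0$.

## 5. Main Result

**Proposition 3.** Let Assumptions 1 and 3 hold.

(i) If $\nu T>\mathcal L^+$, the lap is safe.

(ii) Suppose $\pi_1(N)$ is infinite and word-hyperbolic, and $\nu T<\mathcal L$. For each $\lambda\in(0,\mathcal L/T-\nu)$ there is a closed-loop solution with $y=y_*$ and $|\dot\eta(t)|\ge ce^{\lambda t}$ for all $t\ge0$.

(iii) If $\dim N\ge2$ and $g_y$ has negative sectional curvature for all $y\in\mathcal C$, then $\mathcal L=\mathcal L^+$.

In case (iii), for $\nu>0$, the critical lap time is exactly $\mathcal L/\nu$, whatever the speed profile. For constant $w$ the speed limit is
$$w_0=\frac{\nu}{\mathcal L}\oint_{\mathcal C}\frac{ds}{|\nabla\Phi|},$$
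which is infinite if $\mathcal L=0$.

### 5.1 Two preliminary lemmas

In both lemmas $\pi_1(N)$ is hyperbolic, $\gamma$ has infinite order, and $\ell_t=\ell_t(\gamma)$. The first collects standard facts of hyperbolic geometry in a form uniform in $t$.

**Lemma 1.** There are a constant $C$ and a map $\mathrm{pr}:\tilde N\to\mathbb Z$, with $\mathrm{pr}(\gamma^ko)=k$, such that for all $t$:

(a) $k\ell_t\le d_t(o,\gamma^ko)\le k\ell_t+C$ for $k\ge0$;

(b) $\ell_t\,|\mathrm{pr}(x)-\mathrm{pr}(x')|\le d_t(x,x')+C$.

Moreover:

(c) If $\gamma'$ has infinite order and $\ell_t(\gamma)/\ell_t(\gamma')$ is not constant, every path of $d$-length $l$ from $\gamma^{-k}o$ to $\gamma'^{k'}o$, with $k,k'\ge0$, passes within $C\log(2+l)$ of $o$. Here $C$ depends also on $\gamma'$.

The second lemma evaluates the action when each turn around $\gamma$ earns a reward $P$. Given $\tau\in\mathbb R$ and $\rho\ge1$, put
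$$P=\rho e^{\nu\tau},\qquad \sigma(r)=\frac{Pe^{-\nu r}}{\ell_r},\qquad E(r)=\tfrac12e^{\nu r}\sigma(r)^2,\qquad \Delta=e^{\nu\tau}\rho^{3/2}.$$
Let $[s,t]\subset[\tau-T,\tau+T]$, and let $x,x'$ lie within $\kappa\sqrt\rho$ of $o$. For an integer $n\ge0$ and an $H^1$ curve $\eta:[s,t]\to\tilde N$ from $x$ to $\gamma^nx'$, define the *cost*
$$\mathcal S=\int_s^te^{\nu r}L\,dr-Pn .$$

**Lemma 2.** The following hold with constants that depend only on $L$, $\nu$, $\gamma$, $\kappa$ and, in (b), on $\delta_0$.

(a) Every such pair $(n,\eta)$ satisfies
$$\mathcal S\ge-\int_s^tE\,dr+\frac14\int_s^te^{\nu r}\big(|\dot\eta|_r-\sigma\big)^2dr-C\Delta .$$

(b) If $t-s\ge\delta_0>0$, some pair satisfies $\mathcal S\le-\int_s^tE\,dr+C\Delta$.

Since $E\asymp e^{\nu\tau}\rho^2$, the error $\Delta$ is of lower order. The proofs are in Appendices A and B.

### 5.2 Proof of Proposition 3

Part (i) follows from Proposition 1 and (8). We prove (ii) in four steps.

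**Step 1: the rewards.** Among the schedules with $\mathcal G>(\nu+\lambda)T$, take one with the least $m$ and extend it periodically. A schedule with $m=1$ has zero gain, so $m\ge2$. Put
$$\psi_i(t)=\log\frac{\ell_t(\gamma_i)}{\ell_t(\gamma_{i+1})},\qquad\text{so that}\qquad \mathcal G=-\sum_{i=1}^m\psi_i(\tau_i).$$

Keeping $\gamma_i$ until time $\tau_{i+1}$ removes one switch and adds $\psi_i(\tau_i)-\psi_i(\tau_{i+1})$ to the gain. By minimality of $m$, we have $\psi_i(\tau_{i+1})>\psi_i(\tau_i)$. In particular, Lemma 1(c) applies to $\gamma_i,\gamma_{i+1}$.

Choose $b_i\in(\tau_i,\tau_{i+1})$, with $b_{i+m}=b_i+T$, and $\varepsilon>0$ such that
$$\psi_i(b_i)>\psi_i(\tau_i)+\varepsilon,\qquad \lambda':=(\mathcal G-m\varepsilon)/T-\nu>\lambda .$$
The windows $I_i=[\tau_i,b_i]$ are separated by gaps of length at least some $\delta_0>0$. For a large $P_0$ define
$$P_{i+1}=P_ie^{-\psi_i(\tau_i)-\varepsilon},\qquad \rho_i=P_ie^{-\nu\tau_i}.$$
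Then $\rho_{i+1}\asymp\rho_i$ and $\rho_{i+m}=e^{\lambda'T}\rho_i$, so all $\rho_i$ with $i\ge0$ are large. The constants below are independent of $i$, of $P_0$, and of the horizon $K$ introduced in Step 2.

Let $\sigma_i,E_i,\Delta_i$ be the quantities of Lemma 2 for $(\gamma_i,\tau_i,\rho_i)$. The ratio
$$E_{i+1}(t)/E_i(t)=e^{2(\psi_i(t)-\psi_i(\tau_i)-\varepsilon)}$$
is below one at $\tau_i$ and above one at $b_i$. Hence neither endpoint of $I_i$ minimizes
$$\Psi_i(t)=\int_{\tau_i}^t(E_{i+1}-E_i)\,dr$$
on $I_i$. Up to a time shift, $\Psi_i/(e^{\nu\tau_i}\rho_i^2)$ is one of $m$ fixed continuous functions. So there is $c_0>0$ with

$$\Psi_i(t)\ge\min_{I_i}\Psi_i+c_0e^{\nu\tau_i}\rho_i^2\quad\text{for }t\in I_i\text{ within }c_0\text{ of an endpoint.}\tag{10}$$

**Step 2: a constrained minimum.** Fix $K$. Minimize
$$\int_{\tau_0}^{\tau_K}e^{\nu r}L\,dr-\sum_{i=1}^KP_in_i\tag{11}$$
over integers $n_i\ge0$, times $t_i\in I_i$ with $t_0=\tau_0$ and $t_K=\tau_K$, and $H^1$ curves in $\tilde N$, subject to
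$$d(\eta(t_i),x_i)\le\sqrt{\rho_i},\qquad x_i:=\gamma_1^{n_1}\cdots\gamma_i^{n_i}o,\qquad 0\le i\le K.\tag{12}$$

The Lagrangian is invariant under deck transformations. So (11) is a sum of costs $\mathcal S_i$ as in Lemma 2, one for each piece $[t_{i-1},t_i]$. By Lemma 2(a), a minimizing sequence is bounded in $H^1$. By Lemma 1(a), its integers $n_i$ are then bounded. Compactness and lower semicontinuity of the action give a minimizer.

We may replace one piece and its integer, moving the later pieces by a deck transformation. Lemma 2(b) therefore gives
$$\mathcal S_i\le-\int_{t_{i-1}}^{t_i}E_i\,dr+C\Delta_i .\tag{13}$$
By Lemma 2(a), $\int_{t_{i-1}}^{t_i}(|\dot\eta|_r-\sigma_i)^2dr\le C\rho_i^{3/2}$. Since $L$ is bounded below, (13) also gives $P_in_i\ge\int_{t_{i-1}}^{t_i} E_i\,dr-C\Delta_i$. Consequently
$$\text{length of piece }i\asymp\rho_i,\qquad d(x_{i-1},x_i)\ge c\,n_i\ge c\rho_i .\tag{14}$$

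**Step 3: the constraints are inactive.** Let $0<i<K$. As a function of $t_i$, the sum
$$-\int_{t_{i-1}}^{t_i}E_i\,dr-\int_{t_i}^{t_{i+1}}E_{i+1}\,dr$$
equals $\Psi_i(t_i)$ plus a constant. Compare pieces $i$ and $i+1$ with two pieces from Lemma 2(b) that meet at a minimum point of $\Psi_i$. With Lemma 2(a), this gives $\Psi_i(t_i)\le\min_{I_i}\Psi_i+C\Delta_i$. By (10), $t_i$ is at distance at least $c_0$ from the endpoints of $I_i$.

Extend $\eta|_{[t_{i-1},t_{i+1}]}$ by shortest segments to a path from $x_{i-1}$ to $x_{i+1}$. By (14) and Lemma 1(c), this path passes within $C\log\rho_i$ of $x_i$. By (12) and (14), the added segments stay at distance at least $c\rho_i$ from $x_i$. Hence
$$d(\eta(t_i'),x_i)<\sqrt{\rho_i}\quad\text{for some }t_i'\in[t_{i-1},t_{i+1}].$$

Suppose $t_i'\le t_i$. Apply Lemma 2(a) on $[t_{i-1},t_i']$, with the same integer $n_i$, and use $L\ge-C$ on $[t_i',t_i]$. We obtain
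$$\mathcal S_i\ge-\int_{t_{i-1}}^{t_i'}E_i\,dr-C\Delta_i .$$
With (13), this forces $t_i-t_i'\le C\rho_i^{-1/2}$. If $t_i'>t_i$, the same argument for piece $i+1$ gives $t_i'-t_i\le C\rho_i^{-1/2}$. In both cases $t_i'\in I_i$.

Replacing each $t_i$ by $t_i'$ leaves (11) unchanged and makes all interior constraints (12) strict. Every uniformly small variation of $\eta$ with fixed endpoints is therefore admissible. So $\eta$ solves the Euler–Lagrange equation on $[\tau_0,\tau_K]$.

**Step 4: infinite horizon.** By (4), $\log(1+|\dot\eta|_t^2)$ has uniformly bounded derivative along solutions. Thus (14) gives $|\dot\eta|\asymp\rho_i$ throughout piece $i$, that is,
$$|\dot\eta(t)|\asymp\rho_0\,e^{\lambda'(t-\tau_0)},\qquad \tau_0\le t\le\tau_K .$$
Fix $P_0$ and let $K\to\infty$. The initial states lie in a compact set, so a subsequence converges. By continuous dependence, the limit solution obeys the same estimate for all $t\ge\tau_0$. We may take $\tau_0\le0$ by periodicity, and (ii) follows.

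**Proof of (iii).** In negative curvature, $\ell_t(\gamma)$ is the length of the unique closed geodesic in the class of $\gamma$. This geodesic is nondegenerate, so it varies smoothly with $t$. If $\mu_{\gamma,t}$ is its normalized orbit measure, the first variation formula gives
$$-\frac d{dt}\log\ell_t(\gamma)=\int-\tfrac12\dot g_t(\hat v,\hat v)\,d\mu_{\gamma,t}.$$

The geodesic flow is a transitive Anosov flow. By Sigmund's theorem [10], periodic orbit measures are weakly dense in its invariant probability measures. Hence
$$\mathcal L^+=\int_0^T\sup_\gamma\Big(-\frac d{dt}\log\ell_t(\gamma)\Big)dt .$$
This bounds every gain, so $\mathcal L\le\mathcal L^+$.

Conversely, by monotone convergence the integral is approached using finitely many $\gamma$. Their logarithmic derivatives are uniformly continuous. Choosing the best of them at the start of each interval of a fine partition gives a gain arbitrarily close to $\mathcal L^+$. ∎

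### 5.3 Remarks

**R3** Switching to the closed orbit that currently gains the most energy is the mechanism of [3], which already gives exponential growth in the undamped, negatively curved case. Minimizing under constraints that are then shown to be inactive follows Mather [11], and the underlying stability of minimal geodesics goes back to Morse [12]. The new points are that (ii) needs no hypothesis on the geodesic flows, and that the optimal rate in negative curvature is a Thurston length. Indeed, for $\nu=0$ and negative curvature, Propositions 1 and 3 show that the supremum of the exponential growth rates of $1+|\dot\eta|$ is exactly $\mathcal L/T$.

**R4** The hypothesis on $\pi_1(N)$ cannot be dropped. Take $N=\mathbb S^2$, the two-torus, with $U=0$ and inertia $dy^2+g_y$, where $g_y$ has coefficients independent of $\eta$. The passive momentum obeys $\dot p_\eta=-\nu p_\eta$, so every lap is safe. Yet (9) is positive whenever the metrics along the path are not all proportional.

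## 6. Examples

### 6.1 An example with an explicit limit

Let $(N,\bar g)$ be a hyperbolic surface of genus two, with three disjoint simple closed geodesics. Let $a_1,a_2,a_3\in\mathbb R^2$ be unit vectors with sum zero. Choose a smooth map $\phi$ from $N$ to their convex hull, equal to $a_j$ near the $j$-th geodesic. Impose Assumption 3 with $\nu>0$ and inertia $dy^2+e^{2y^\top\phi}\bar g$.

The three curves are geodesics for every $y$, and $-\frac12\dot g_t(\hat v,\hat v)=-\phi^\top\dot y$. For paths near the origin the curvature stays negative, so the critical lap time is
$$\frac1\nu\oint_{\mathcal C}\max_j\,(-a_j^\top dy).$$

For the triangle with sides $-\epsilon a_1,-\epsilon a_2,-\epsilon a_3$, the integral is $3\epsilon$ in one direction and $3\epsilon/2$ in the other. Rounding the corners changes these values arbitrarily little. In contrast with **R1**, both directions have a speed limit, and the two limits differ.

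### 6.2 Marine surface vessels

For the vessel of [1, Section 6.2], let $\eta$ be the yaw angle, $e=(\cos\eta,\sin\eta)^\top$ and $e_\perp=(-\sin\eta,\cos\eta)^\top$. The output is the point at distance $l>0$ ahead of the pivot. The surge and sway velocities are $v_1=e^\top\dot y$ and $v_2=e_\perp^\top\dot y-l\dot\eta$. With the constants $\delta_j$ of [1, Appendix B], the unactuated equation is
$$\dot v_2=(\delta_2-\delta_1v_1)\dot\eta-(\delta_4+\delta_3v_1)v_2 .$$

Put $D=\delta_4+\delta_2/l$. The condition on $l$ in [1] serves to ensure $D>0$.

**Proposition 4.** If $D>0$, the yaw rate is bounded whenever $\dot y$ and $\ddot y$ are bounded. In particular, every lap of every path is safe. If $D<0$, no lap is safe.

*Proof.* With $\beta=\delta_3-(\delta_1-1)/l$, substitution gives
$$\ddot\eta=-(\beta\,e^\top\dot y+D)\dot\eta+f,\qquad lf=e_\perp^\top\ddot y+(\delta_4+\delta_3e^\top\dot y)\,e_\perp^\top\dot y .$$
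The variable $\zeta=\dot\eta-\beta\,e_\perp^\top\dot y$ then satisfies
$$\dot\zeta=-D\zeta+f-\beta\,e_\perp^\top(\ddot y+D\dot y).$$
The forcing is bounded independently of $(\eta,\zeta)$, which proves both claims. ∎

The term that forced $w$ to be small in [1] is $\beta\,e^\top\dot y$. It averages to zero over a turn of the heading, so $\bar B=0$ in (6).

### 6.3 Chains of three and four rods

Consider uniform rods of unit length, hinged end to end in a plane, with one end pinned at the origin. The rods may cross each other. The input is a force at the tip $y=\sum_j(\cos\theta_j,\sin\theta_j)$. An isotropic linear drag distributed along the rods gives $R=\nu M$, so Assumption 3 holds.

**Proposition 5.** Let $\nu>0$.

(i) For three rods, take $\mathcal Y=\{|y|<1\}$ or $\mathcal Y=\{1<|y|<3\}$. Every lap of every path in $\mathcal Y$ is safe.

(ii) For four rods, take $\mathcal Y=\{0<|y|<2\}$. For each $r_0\in(0,2)$ there is a constant $C(r_0)$ with the following property. If a path in $\mathcal Y$ meets the circles $|y|=r_0$ and $|y|=r_1>r_0$, then every lap with
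$$\nu T<\tfrac12\log\frac1{2-r_1}-C(r_0)$$
admits exponentially growing solutions.

*Proof.* The critical points of $h$ are the collinear configurations, so $h$ is a proper submersion over each set $\mathcal Y$. It is a trivial bundle over the disc. Over an annulus we trivialize it along a ray and extend by rotations, which preserve the inertia.

(i) Each component of a fibre is a circle, and we treat the components separately. The integrand of $\mathcal L^+$ is minus the logarithmic derivative of the circle's length. Thus $\mathcal L^+=0$, and Proposition 3(i) applies.

(ii) The metric $g_y$ depends only on $r=|y|$, and we write $\ell_r$ for its stable lengths. The fibre over $(1,0)$ is the space of planar equilateral pentagons, a closed orientable surface of genus four [13].

In the fibre over $(r,0)$, consider the curve $\gamma=\{\theta_1=\pi\}$. It is the fibre of the three-rod chain over the regular value $(r+1,0)$, so it varies smoothly with $r\in(0,2)$. Subject to $\sum_{j=2}^4\sin\theta_j=0$, the function $\sum_{j=2}^4\cos\theta_j$ attains its maximum $3$ only at the stretched configuration, and this maximum is nondegenerate. By the Morse lemma, $\gamma$ is a single circle, of length $O(\sqrt{2-r})$ as $r\to2$.

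A second loop is
$$\gamma':s\mapsto(s,\ s+\pi,\ \alpha,\ -\alpha),\qquad \alpha=\arccos(r/2).$$
It crosses $\gamma$ exactly once, transversally, so both classes have infinite order. The angle $\theta_1$ winds once along $\gamma'$, so $\ell_r(\gamma')\ge c$ uniformly in $r$.

Use $\gamma$ on the way from radius $r_0$ to radius $r_1$, and $\gamma'$ on the way back. This schedule gives
$$\mathcal L\ge\log\frac{\ell_{r_0}(\gamma)}{\ell_{r_1}(\gamma)}+\log\frac{\ell_{r_1}(\gamma')}{\ell_{r_0}(\gamma')}\ge\tfrac12\log\frac1{2-r_1}-C(r_0).$$
Proposition 3(ii) completes the proof. ∎

This argument uses no information about the curvature or the periodic orbits of the four-rod chain.

## 7. Concluding Remarks

For the linearly damped vessel, the low-speed hypothesis is unnecessary. With two passive coordinates a speed limit can be real. Under Assumption 3 and a hyperbolic fundamental group, a positive Thurston length forces one, and in negative curvature it gives the exact value.

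The following questions are not settled here.

- Outside negative curvature, the range $\mathcal L\le\nu T\le\mathcal L^+$ is undecided in general. The case of equality is undecided even in negative curvature.
- Proposition 3(ii) produces particular unbounded solutions. It says nothing about the measure of the set of such solutions.
- The variational proof needs inertia-proportional damping and a timing that depends only on the output. It does not cover a function $w$ that also reads the passive state, as allowed in [1].

## A. Proof of Lemma 1

We have $|v|_t\le e^{C|t-s|}|v|_s$, and likewise for $d_t$ and $\ell_t$. By periodicity, the distances $d_t$ are uniformly equivalent to $d$. Geodesic triangles of $(\tilde N,d)$ are $\delta$-slim for some $\delta$. We use three facts from [14].

- A quasi-geodesic is within bounded Hausdorff distance of any geodesic segment with the same endpoints (III.H.1.7).
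- The orbit $k\mapsto\gamma^ko$ is a quasi-geodesic (III.Γ.3.10).
- Every point of a geodesic segment is within $\delta|\log_2l|+1$ of any path of length $l$ with the same endpoints (III.H.1.6).

Shortest $d_t$-segments are quasi-geodesics with constants independent of $t$. Let $H$ bound all the Hausdorff distances that arise, and write $[x,x']$ for a shortest $d$-segment.

(a) Put $\alpha_k=d_t(o,\gamma^ko)$. Subadditivity gives $\alpha_k\ge k\ell_t$. A shortest $d_t$-segment from $o$ to $\gamma^{2k}o$ passes within $2H$ of $\gamma^ko$, so $\alpha_{2k}-C\ge2(\alpha_k-C)$. Iterating gives $k\ell_t\ge\alpha_k-C$.

(b) Let $\bar x=\gamma^{\mathrm{pr}(x)}o$ be a $d$-nearest orbit point to $x$. Take $p\in[\bar x,\bar x']$ at distance more than $4\delta+H$ from both ends.

Suppose $p$ were within $2\delta$ of some $p'\in[x,\bar x]$. Then $p'$ would be within $2\delta+H$ of the orbit. Since $\bar x$ is also a nearest orbit point to $p'$, we would get $d(p,\bar x)\le4\delta+H$, a contradiction. The same holds for $[x',\bar x']$. Quadrilaterals are $2\delta$-slim, so $p$ is within $2\delta$ of $[x,x']$.

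Hence, if $d(\bar x,\bar x')$ exceeds a constant, a shortest $d_t$-segment from $x$ to $x'$ passes within $C$ of both $\bar x$ and $\bar x'$. Thus $d_t(x,x')\ge d_t(\bar x,\bar x')-C$. This inequality is trivial in the remaining case. Now apply (a).

(c) Put $x=\gamma^{-k}o$ and $x'=\gamma'^{k'}o$. By the third fact, it suffices to bound $r=d(o,[x,x'])$.

Suppose $r$ is large. For $0\le j\le r/(2d(o,\gamma o))$, the point $\gamma^{-j}o$ is within $H$ of $[o,x]$ and far from $[x,x']$. By slimness, it is within $\delta+2H$ of some $\gamma'^{j'}o$. So $\gamma^j\gamma'^{j'}$ moves $o$ by at most $\delta+2H$.

Only finitely many group elements do this. If $r$ exceeds a constant, two different values of $j$ give the same element, and a nonzero power of $\gamma$ equals a power of $\gamma'$. Then $\ell_t(\gamma)/\ell_t(\gamma')$ is constant, contrary to the hypothesis. ∎

## B. Proof of Lemma 2

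(a) Divide $[s,t]$ into $\lceil\sqrt\rho\,\rceil$ equal intervals. On each of them, $|\cdot|_r$ and $\ell_r$ vary by a factor $1+O(\rho^{-1/2})$. By Lemma 1(b), $\mathrm{pr}(\gamma^nx')-\mathrm{pr}(x)\ge n-C\sqrt\rho$. Applying Lemma 1(b) on each interval and summing gives
$$n\le(1+C\rho^{-1/2})\int_s^t\frac{|\dot\eta|_r}{\ell_r}\,dr+C\sqrt\rho .$$

Also $L\ge\frac12|v|_r^2-C(1+|v|_r)$. With $\tilde\sigma=(1+C\rho^{-1/2})\sigma$, it follows that
$$\mathcal S\ge\int_s^te^{\nu r}\big(\tfrac12|\dot\eta|_r^2-\tilde\sigma|\dot\eta|_r\big)dr-C\Delta .$$
Since $\sigma\asymp\rho$, for every $a\ge0$ we have
$$\tfrac12a^2-\tilde\sigma a=\tfrac12(a-\tilde\sigma)^2-\tfrac12\tilde\sigma^2\ge\tfrac14(a-\sigma)^2-\tfrac12\sigma^2-C\rho^{3/2}.$$
This proves (a).

(b) Divide $[s,t]$ into $\lceil\sqrt\rho\,\rceil+2$ equal intervals, of length $\epsilon\asymp\rho^{-1/2}$. On the first, travel from $x$ to $o$ at speed $O(\rho)$. On an intermediate interval starting at time $r_j$, advance along the orbit of $o$ by
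$$k_j=\lfloor\epsilon\,\sigma(r_j)/\ell_{r_j}\rfloor$$
steps, following a shortest $d_{r_j}$-segment at constant speed. Put $n=\sum_jk_j$. On the last interval, travel from $\gamma^no$ to $\gamma^nx'$ at speed $O(\rho)$.

On the first and last intervals, both the action and $\int E$ are $O(\Delta)$. On an intermediate interval, Lemma 1(a) gives $|\dot\eta|_r\le\sigma(r)+C\sqrt\rho$. The action there is therefore at most $\int E+Ce^{\nu\tau}\rho$. Since $P\sigma/\ell_r=2E$, the reward there satisfies $Pk_j\ge2\int E-Ce^{\nu\tau}\rho$. Summing over the $O(\sqrt\rho)$ intervals proves (b). ∎
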